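\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\textnormal{E}}
\newcommand{\cV}{\textnormal{V}}
\newcommand{\cS}{\textnormal{SG}}
\newcommand{\cB}{\textnormal{B}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{center}
{\bf Transfer of risk bounds to heavy-tailed regression\\ through posterior replicas}\\[12pt]
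{\small\it Claude. Autonomous unpublished manuscript}
\end{center}

{\small\noindent
{\sc Abstract:}
Estimators that keep exponential deviations when the outputs have only two moments are usually designed one problem at a time. We prove a general transfer principle. Take any regression model, any quantity to be estimated and any distance. Suppose that an error $r$ can be guaranteed with probability $1-\eps$ for all sub-Gaussian noise vectors of level $200\sigma$. Then an error $2r$ can be guaranteed with probability $1-2\eps$, from the same number of observations, for independent outputs whose tails are dominated by a given variable with second moment $\sigma^2$. If only the conditional second moments are bounded, the noise level is multiplied by $(\log en)^{1/4}$.

A second theorem transfers every guarantee that holds for independent outputs bounded by a multiple of $\sigma\log n$, which is the truncation level that exponential moments would provide. The noise level of the first theorem is optimal up to a constant for every dominating tail. The factor $2$ cannot be lowered, even if the noise level is raised by a small power of $n$. The estimator is a draw from a posterior distribution computed on randomized outputs. The proof builds a light-tailed sample that fits both the truth and this draw.\\[10pt]
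{\sc 2020 Mathematics Subject Classification:} 62G08, 62G35, 62C20, 62B15.\\[10pt]
{\sc Keywords:} Heavy tails, Sub-Gaussian estimators, Minimax deviations, Comparison of experiments, Randomized estimators, PAC-Bayesian inequalities.
}

\tableofcontents

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

\subsection*{The statistical task}

We observe inputs $X=(X_1,\dots,X_n)\in\X^n$ and outputs $Y=(Y_1,\dots,Y_n)\in\R^n$. A \emph{model} is a set $\M$ of pairs $m=(\mu,f)$, where $\mu$ is a distribution on $\X^n$ and $f:\X\to\R$ is measurable. The data \emph{fit} $m$ when
\[
X\sim\mu\qquad\text{and}\qquad \E[Y\,|\,X]=f(X):=\bigl(f(X_1),\dots,f(X_n)\bigr).
\]
Fixed designs and random designs, known or unknown, are all allowed. We want to estimate a \emph{target} $T(m)$, which lies in a metric space $(\cT,\Delta)$. It may be the function $f$ in some norm, the coefficients of its best linear approximation, a support, a partition, or any nonlinear functional. We make two technical assumptions throughout: the distributions $\mu$ are dominated by one $\sigma$-finite measure $\nu$, and $T(\M)$ has compact closure.

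We compare four conditions on the distribution of $Y$ given $X$. The first two allow heavy tails. In the first, $\zeta$ is a nonnegative integrable random variable which is not almost surely zero.

\medskip\noindent
{\bf Condition $\cE(\zeta)$ (envelope).} Given $X$, the outputs are independent and $\P(|Y_i|>u\,|\,X)\le\P(\zeta>u)$ for all $i$ and all $u\ge0$.

\medskip\noindent
{\bf Condition $\cV(\sigma)$ (second moment).} Given $X$, the outputs are independent and $\E[Y_i^2\,|\,X]\le\sigma^2$ for all $i$.

\medskip\noindent
{\bf Condition $\cS(v)$ (sub-Gaussian noise).} Given $X$, the vector $\xi=Y-f(X)$ is \emph{sub-Gaussian of level $v$}, that is,
\[
\E\bigl[\exp\langle a,\xi\rangle\,\big|\,X\bigr]\le\exp\bigl(v^2\|a\|^2/2\bigr),\qquad a\in\R^n .
\]
Its coordinates need not be independent.

\medskip\noindent
{\bf Condition $\cB(L)$ (bounded outputs).} Given $X$, the outputs are independent and take their values in $\{-L,L\}$.

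\medskip
Let $r:\M\to[0,+\infty)$ and $\eps>0$. We say that $r$ is \emph{$\eps$-attainable} under a condition if there is a possibly randomized estimator $\hat T$ such that
\[
\P\bigl[\Delta\bigl(\hat T,T(m)\bigr)>r(m)\bigr]\le\eps
\]
for every $m\in\M$ and every data distribution that fits $m$ and satisfies the condition. A constant $r$ expresses a minimax bound, and a non-constant $r$ an adaptive one. Our task is to show that whatever is attainable under one of the last two conditions is essentially attainable under the first two, with no further assumption on $\M$, $T$ or $\Delta$.

\medskip\noindent
\textbf{Notation.} The Euclidean norm is $\|\cdot\|$, the Kullback--Leibler divergence is $\KL$, and $W$ is a standard Gaussian vector in $\R^n$. The letter $\kappa$ denotes numerical constants. When the design is fixed, $f$ is identified with the vector $f(X)\in\R^n$. The \emph{noise level} $\sigma_n=\sigma_n(\zeta)$ of an envelope is the positive solution of
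\begin{equation}\label{eq:level}
\sigma_n^2=\E\bigl[\zeta\min\bigl(\zeta,\sigma_n\sqrt n\,\bigr)\bigr].
\end{equation}
It exists and is unique, because $s\mapsto\E[(\zeta/s)\min(\zeta/s,\sqrt n)]$ decreases strictly and continuously from $+\infty$ to $0$. It satisfies $\sigma_n^2\le\E\zeta^2$.

\subsection*{Why this task matters}

Audibert and Catoni \cite{AC09} showed that, in linear least squares, exponential deviations do not require exponential moments of the output. The phenomenon has since been found in many other problems, each time through an estimator adapted to the problem. One would like to know whether it comes from the structure of these problems or from the noise alone.

There is also a practical reason. A large part of high-dimensional and nonparametric statistics is written for sub-Gaussian or bounded noise. Much of it concerns errors that are not risks, such as supremum norms, operator norms, or distances between sets. Methods that compare candidates through robust estimates of their risks do not address such errors directly. A transfer principle gives the heavy-tailed version of these bounds without reopening their proofs.

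Finally, the classical way to transfer results between two experiments is to simulate one from the other. This is impossible here (Theorem~\ref{th:two}), so another mechanism has to be found.

\subsection*{Outline and contributions}

Section~\ref{sec:known} reviews earlier work. Section~\ref{sec:sg} contains the main result, Theorem~\ref{th:main}, which transfers bounds from sub-Gaussian noise, and some of its consequences. Section~\ref{sec:bdd} contains Theorem~\ref{th:bdd}, which transfers bounds from independent bounded outputs. Section~\ref{sec:gen} describes the argument common to both, and Section~\ref{sec:proofs} gives the proofs. The appendices show which features of the statements cannot be improved.

The main contribution is the following mechanism. Heavy-tailed data cannot be turned into light-tailed data. They can, however, be turned into an element of the model that \emph{shares} a light-tailed sample with the truth. The statistician never sees this sample, but its existence and the triangle inequality are enough.

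\section{Known results}\label{sec:known}

\subsection{Truncating the outputs}

If $\E\exp(|Y_i|/\sigma)\le2$, all the outputs are bounded by $\sigma\log(2n/\eps)$ with probability $1-\eps$. This is the usual way of passing from bounded outputs to outputs with exponential moments. With two moments the same argument gives the level $\sigma\sqrt{n/\eps}$, which is too large to be useful. Lower levels create a bias.

\subsection{Robust estimators for particular problems}

Audibert and Catoni \cite[Theorem 4.1]{AC09} truncate differences of losses instead. Let $\cF$ be a convex subset of a $d$-dimensional linear space, with diameter $H$ in supremum norm. Assume that the residual of the best function in $\cF$ has conditional second moment at most $\sigma^2$. Their randomized estimator then has an excess risk at most
\begin{equation}\label{eq:ac}
\kappa\,(2\sigma+H)^2\,\frac{d+\log(2/\eps)}{n}
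\end{equation}
with probability $1-\eps$. Bounds of Gaussian type under two moments are also known for a real mean \cite{Cat12,DLLO16} and for a mean vector \cite{LM19a}. Least squares prediction is treated in \cite{LM20} for convex classes and in \cite{MVZ21} for linear classes with an arbitrary design. In nonparametric classes, heavy tails can slow down the least squares estimator \cite{HW19,KP22}. Minimax rates for robust nonparametric regression, under both heavy and sub-Gaussian tails, are studied in \cite{LN26}.

The results closest to ours concern the estimation of a mean in a general norm, by Lugosi and Mendelson \cite{LM19b}, and uniformly over a class of functions, by Bartl and Mendelson \cite{BM25}. The latter reach the Gaussian mean width by estimating robustly each link of a generic chaining. These works allow heavy-tailed random vectors, which we do not treat. On the other hand, they deal with a linear target and with one family of linear forms, fixed in advance. Their light-tailed benchmark is the following consequence of the majorizing measure theorem \cite{Tal14}, \cite[Section 8.6]{Ver18}. We use it only in the corollaries.

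\begin{thm}[Talagrand]\label{th:tal}
Let $A\subset\R^n$ be a bounded set containing $0$, let $\xi$ be sub-Gaussian of level $v$, and let $0<\eps<1$. With probability at least $1-\eps$,
\[
\sup_{a\in A}\langle a,\xi\rangle\le\kappa\,v\Bigl(\E\sup_{a\in A}\langle a,W\rangle+\sqrt{\log(2/\eps)}\,\sup_{a\in A}\|a\|\Bigr).
\]
\end{thm}

\subsection{Comparison of experiments}

Asymptotic equivalence in the sense of Le Cam transfers all risk bounds for bounded losses. Grama and Nussbaum \cite{GN02} prove it between non-Gaussian and Gaussian regression, and Cai and Zhou \cite{CZ09} obtain related results from local medians. Both require a smooth regression function and a regular noise density. In low-rank matrix estimation with a product prior, the asymptotic Bayes risk depends on the noise only through its Fisher information \cite{LKZ15}.

\subsection{Conclusion of the survey}

The non-asymptotic results are tied to a type of model and a type of error. The results that cover all errors are asymptotic and rest on smoothness. We know of no earlier statement for heavy tails that is valid for every model, target and distance.

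\section{Transfer from sub-Gaussian noise}\label{sec:sg}

\subsection{The transfer theorem}

In this section, the \emph{heavy-tailed condition} and the scale $s$ are either
\begin{equation}\label{eq:s}
\cE(\zeta)\ \text{ and }\ s=\sigma_n(\zeta),\qquad\text{or}\qquad \cV(\sigma)\ \text{ and }\ s=\sigma\,[\log(en)]^{1/4}.
\end{equation}

\begin{thm}\label{th:main}
Consider any model, target and distance, any $n\ge1$ and any $\eps>0$. Assume that $r$ is $\eps$-attainable under $\cS(200s)$. Then, under the heavy-tailed condition,
\begin{itemize}
\item $2r$ is $2\eps$-attainable if $r$ is constant;
\item $2r$ is $3\sqrt\eps$-attainable in all cases.
\end{itemize}
\end{thm}

\begin{proof}
See Section~\ref{sec:pmain}.
\end{proof}

The sample size is the same on both sides, and there is no restriction on the confidence level. In the adaptive statement, the square root only doubles the coefficient of $\log(1/\eps)$ in an exponential deviation bound. We have not tried to optimize the constant $200$.

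\begin{rmk}
The theorem is sharp in two respects. For every $\zeta$ and every $n$, it becomes false if $200\sigma_n$ is replaced by $\sigma_n/10$ (Theorem~\ref{th:level}). It also becomes false if $2r$ is replaced by $cr$ with $c<2$ (Theorem~\ref{th:two}).

It has limitations as well. The estimator comes from the minimax theorem, so that no efficient algorithm is provided. It uses the knowledge of $\zeta$ or $\sigma$. The error must be measured by a distance. An excess risk under an unknown design is not of this form, so we recover \eqref{eq:ac} only in the fixed design form given after Corollary~\ref{cor:ex}. Finally, we do not know whether the factor $[\log(en)]^{1/4}$ is needed under $\cV(\sigma)$.
\end{rmk}

\begin{rmk}
One estimator can serve all confidence levels, by the intersection argument of \cite{DLLO16}. Suppose that the constant $r_j$ is $2^{-j}$-attainable under $\cS(200s)$ for each $j\ge1$. Let $B_j$ be the closed ball of radius $2r_j$, in the closure of $T(\M)$, around the estimator given by the theorem. Choose a point of $\bigcap_{l\ge j}B_l$ for the smallest $j$ that makes this set nonempty. For every $j$, its error is at most $4r_j$ with probability at least $1-4\cdot2^{-j}$.
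\end{rmk}

\subsection{The value of the noise level}

Suppose that $Y_i=f(X_i)+\xi_i$ with $|f|\le H$. If the conditional tails of the $|\xi_i|$ are dominated by a variable $\zeta_0$ with $\E\zeta_0^2=\sigma^2$, we may take $\zeta=H+\zeta_0$, and
\[
\sigma_n\le\sigma+H .
\]
This covers identically distributed noise with a finite variance, and it is the scale that appears in \eqref{eq:ac}. Some dependence on the size of $f$ is unavoidable (Appendix~\ref{app:B}).

If $\E[|Y_i|^q\,|\,X]\le\sigma^q$ for some $q>2$, Markov's inequality gives the envelope $\P(\zeta>u)=\min\{1,(\sigma/u)^q\}$, for which $\sigma_n^2\le\sigma^2q/(q-2)$. Thus any moment above the second removes the logarithm in \eqref{eq:s}, however the noise depends on the input. For $q=2$ and the same envelope, \eqref{eq:level} reads $z=2+\log(nz)$ with $z=\sigma_n^2/\sigma^2$, which gives
\begin{equation}\label{eq:pareto}
\sigma_n\le2\sigma\sqrt{\log(en)}.
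\end{equation}
The variance may also be infinite: for $1<q\le2$, \eqref{eq:level} gives $\sigma_n\le(\E\zeta^q)^{1/q}\,n^{1/q-1/2}$.

Missing data are a particular case. Suppose that each output is observed with a known probability $p$, independently of everything else. Divide the observed outputs by $p$ and set the others to zero. The regression function is unchanged, and the new outputs have an envelope with second moment $\E\zeta^2/p$.

\subsection{Gaussian bounds that transfer}

Many Gaussian risk bounds are proved by a deterministic argument on an event where some norms, or other convex functions, of the noise are small. The event may depend on the unknown function. All bounds of this kind transfer.

\begin{cor}\label{cor:convex}
There is a numerical constant $\kappa$ with the following property. Let the design be fixed and $0<\eps\le1/4$. Assume that there are an estimator $\tilde T$ and, for each $f$ in the model, a convex Borel set $C_f\subset\R^n$ such that $\P(W\in C_f)\ge1-\eps$ and
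\[
\Delta\bigl(\tilde T(f+\kappa s\,w),T(f)\bigr)\le r(f)\qquad\text{for all }w\in C_f .
\]
Then the conclusions of Theorem~\ref{th:main} hold.
\end{cor}

Here are two explicit bounds.

\begin{cor}\label{cor:ex}
Let the design be fixed, let $0<\eps<1$, and assume the heavy-tailed condition.
\begin{enumerate}
\item Let $\XX$ be any $n\times d$ matrix, $\XX^+$ its pseudoinverse, and $N$ any seminorm on $\R^d$. Let $\theta^*=\XX^+f$ be the coefficients of the best linear approximation of $f$. There is an estimator $\hat\theta$ such that, for every $f$, with probability at least $1-\eps$,
\[
N(\hat\theta-\theta^*)\le\kappa\,s\Bigl(\E N(\XX^+W)+\sqrt{\log(2/\eps)}\,\sup_{\|a\|\le1}N(\XX^+a)\Bigr).
\]
\item Let $\cF\subset\R^n$ be compact, and let $A_f$ consist of $0$ and of the unit vectors $(g-f)/\|g-f\|$, $g\in\cF\setminus\{f\}$. There is an estimator $\hat f$ such that, for every $f\in\cF$, with probability at least $1-\eps$,
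\[
\|\hat f-f\|\le\kappa\,s\Bigl(\E\sup_{a\in A_f}\langle a,W\rangle+\sqrt{\log(2/\eps)}\Bigr).
\]
\end{enumerate}
\end{cor}

\begin{proof}
See Section~\ref{sec:pcor} for both corollaries.
\end{proof}

The first bound is the one satisfied by ordinary least squares under Gaussian noise. It needs no condition on the leverages, the kurtosis or the conditioning of the design. For $N(\theta)=\|\XX\theta\|/\sqrt n$, it gives the fixed design excess risk $\kappa s^2[d+\log(2/\eps)]/n$. Taking for $N$ the supremum norm of the fitted function gives the Gaussian uniform rates of series estimators. The second bound adapts to the tangent cone at the unknown function, as least squares does in Gaussian shape-constrained regression.

\section{Transfer from bounded independent outputs}\label{sec:bdd}

Condition $\cS$ allows dependent noise. Bounds that rely on independence, for instance through $U$-statistics or leave-one-out arguments, are therefore outside the scope of Theorem~\ref{th:main}. The next theorem covers them, however they were proved.

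\begin{thm}\label{th:bdd}
Consider any model, target and distance, any $n\ge1$ and any $\eps>0$. Let
\[
L=110\,\sigma_n(\zeta)\,\lceil\log_2(8n)\rceil .
\]
Assume that $r$ is $\eps$-attainable under $\cB(L)$. Then, under $\cE(\zeta)$, the radius $2r$ is $3\eps$-attainable if $r$ is constant, and $4\sqrt\eps$-attainable in all cases.
\end{thm}

\begin{proof}
See Section~\ref{sec:pbdd}.
\end{proof}

Hence, with a square integrable envelope, one may argue as if the outputs were bounded by a multiple of $\sigma\log n$, just as under an exponential moment condition. Here the level does not even depend on $\eps$. By \eqref{eq:pareto}, the theorem applies under $\cV(\sigma)$ with $L$ of order $\sigma[\log(en)]^{3/2}$. We do not know whether the logarithm in $L$ is necessary.

\section{A generic two-replica approach}\label{sec:gen}

\subsection{Notation and setting}

Fix one of the two heavy-tailed conditions. An \emph{instance} $P$ consists of a pair $(\mu_P,f_P)\in\M$ and a data distribution that fits it and satisfies the condition. We write $T_P$ and $r_P$ for its target and radius, and $\cP$ for the set of instances.

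A \emph{channel} is a Markov kernel from $\R$ to a countable set of labels. We apply it independently to each output $Y_i$ and get labels $U=(U_1,\dots,U_n)$. Under $P$ and given $X=x$, the labels are independent, with distributions $q_{P,i}$. We leave the dependence on $x$ implicit. The density of $(X,U)$ is
\[
\Lambda_P(x,u)=\frac{d\mu_P}{d\nu}(x)\prod_{i=1}^nq_{P,i}(u_i).
\]

Let $\pi$ be a prior on $\cP$ with finite support. Draw $P$ from $\pi$, then $(X,U)$ from $P$, then a \emph{replica} $P'$ from the posterior distribution given $(X,U)$. The joint density of $(P,P',X,U)$ is
\begin{equation}\label{eq:joint}
\frac{\pi(P)\Lambda_P(x,u)\;\pi(P')\Lambda_{P'}(x,u)}{\sum_R\pi(R)\Lambda_R(x,u)},
\end{equation}
which is symmetric in $P$ and $P'$. To isolate one label, fix $x$ and $(u_l)_{l\ne i}$, and put $a_R=\pi(R)\frac{d\mu_R}{d\nu}(x)\prod_{l\ne i}q_{R,l}(u_l)$. Then \eqref{eq:joint} equals
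\begin{equation}\label{eq:cavity}
\frac{a_Pa_{P'}}{\sum_Ra_R}\cdot\frac{q_{P,i}(u_i)\,q_{P',i}(u_i)}{\bar q(u_i)},\qquad\text{where }\ \bar q=\frac{\sum_Ra_R\,q_{R,i}}{\sum_Ra_R}.
\end{equation}
These definitions make sense for any label distributions $q_{P,i}$, whether or not they come from a channel.

\subsection{From replicas to estimators}

\begin{prop}\label{prop:gen}
Let $\delta>0$. Assume that for some channel and every prior with finite support,
\begin{equation}\label{eq:pair}
\P\bigl[\Delta(T_P,T_{P'})>r_P+r_{P'}\bigr]\le\delta .
\end{equation}
Then $2r$ is $\delta$-attainable if $r$ is constant, and $2\sqrt\delta$-attainable in all cases.
\end{prop}

\begin{proof}
We use the minimax theorem of Wald and Le Cam \cite{LC55}, \cite[Chapter 8]{Str85} in the following form. Consider a dominated experiment, a compact metric decision space, and a bounded loss that is lower semicontinuous in the decision. Then the minimax risk over randomized rules is attained, and it equals the supremum of the Bayes risks over priors with finite support.

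Here the observation is $(X,U)$, which is dominated by the product of $\nu$ and a counting measure. The decision space is the closure of $T(\M)$, and the loss is $\one\{\Delta(t,T_P)>2r_P\}$. It is therefore enough to bound the Bayes risks.

If $r$ is constant, the estimator $T_{P'}$ has Bayes risk at most $\delta$. In general we may assume $\delta\le1$. Draw $J=\lfloor\delta^{-1/2}\rfloor$ independent replicas from the posterior, and output the target of one with the smallest radius. If the error exceeds $2r_P$, then either the event in \eqref{eq:pair} occurs for one of the replicas, or $r_P$ is strictly smaller than all their radii. Since $P$ and the replicas are exchangeable, the Bayes risk is at most $J\delta+1/(J+1)\le2\sqrt\delta$.
\end{proof}

We shall obtain \eqref{eq:pair} from a sample shared by $P$ and $P'$.

\begin{lemma}\label{le:shared}
Let $Z$ be a random vector in $\R^n$ such that $(P,P',X,Z)$ and $(P',P,X,Z)$ have the same distribution. Assume that, given $P$, the pair $(X,Z)$ fits $(\mu_P,f_P)$ and satisfies a condition under which $r$ is $\eps$-attainable. Then \eqref{eq:pair} holds with $\delta=2\eps$.
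\end{lemma}

\begin{proof}
Apply to $(X,Z)$ an estimator $\tilde T$ that attains $r$. The event $\Delta(\tilde T,T_P)>r_P$ has probability at most $\eps$. By symmetry, so has the event $\Delta(\tilde T,T_{P'})>r_{P'}$. Outside these two events, the triangle inequality gives $\Delta(T_P,T_{P'})\le r_P+r_{P'}$.
\end{proof}

\subsection{Sub-Gaussian vectors from second moments}

The exponential tails come from the next lemma. If conditioning on some variable keeps second moments bounded, it moves the vector of means in a sub-Gaussian way.

\begin{lemma}\label{le:subg}
Let $U_1,\dots,U_n$ be independent discrete random variables, and let $S$ be a random variable with finitely many values, defined on the same space. Let $g$ be a real function such that $\E[g(U_i)^2\,|\,S]\le V$ almost surely, for all $i$. Then the vector $\xi$ with coordinates
\[
\xi_i=\E[g(U_i)\,|\,S]-\E\,g(U_i)
\]
is sub-Gaussian of level $\sqrt{2V}$.
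\end{lemma}

\begin{proof}
Let $\rho_0$ be the distribution of $S$ and $q_i$ that of $U_i$. For $\rho\ll\rho_0$, let $Q$ be the mixture under $\rho$ of the conditional distributions of $U$ given $S$, and let $Q_i$ be its marginals. The divergence from a product measure is superadditive, and it decreases under Markov kernels. Hence
\[
\sum_{i=1}^n\KL(Q_i,q_i)\le\KL(Q,q_1\otimes\dots\otimes q_n)\le\KL(\rho,\rho_0).
\]
The second moment of $g$ is at most $V$ under both $Q_i$ and $q_i$. Write $Q_i-q_i=(\sqrt{Q_i}+\sqrt{q_i})(\sqrt{Q_i}-\sqrt{q_i})$ and recall that $\sum_u(\sqrt{Q_i(u)}-\sqrt{q_i(u)})^2\le\KL(Q_i,q_i)$. The Cauchy--Schwarz inequality gives
\[
\Bigl|\int\xi_i\,d\rho\Bigr|=\Bigl|\sum_ug(u)\bigl[Q_i(u)-q_i(u)\bigr]\Bigr|\le2\sqrt{V\,\KL(Q_i,q_i)}.
\]
Therefore, for any $a\in\R^n$,
\[
\int\langle a,\xi\rangle\,d\rho\le2\|a\|\sqrt{V\,\KL(\rho,\rho_0)}\le V\|a\|^2+\KL(\rho,\rho_0).
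\]
We conclude with the duality formula $\log\E\exp\langle a,\xi\rangle=\sup_\rho\{\int\langle a,\xi\rangle\,d\rho-\KL(\rho,\rho_0)\}$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Main ideas of the proofs}

\subsubsection*{Why two replicas}
Let $f=a\tau$, with $\tau$ uniform on $\{-1,1\}^n$ and $a$ small. Outputs in $\{-1,1\}$ have correlation $a$ with $\tau$. A heavy-tailed output may instead equal $\tau_i/a$ with probability $a^2$, and $0$ otherwise. No sign vector computed from such data has a correlation larger than $a^2$, so the bounded sample cannot be simulated. A posterior draw, however, has correlation $a^2$ with $\tau$ in both experiments. The pair formed by the truth and its replica does not distinguish between the two kinds of noise.

\subsubsection*{Two ways to build a shared sample}
For Theorem~\ref{th:main}, we mix the outputs with symmetric decoys that have the same tails. The size of a label then says little about the instance, and conditioning on the replica hardly changes second moments. The shared sample is the conditional expectation of the rescaled labels given $P$, $P'$ and $X$.

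For Theorem~\ref{th:bdd}, we note that by \eqref{eq:cavity} a channel acts on the distribution of $(P,P',X)$ only through the sums $\sum_uq(u)q'(u)/\bar q(u)$. We construct a channel for which these sums nearly coincide with those of an ideal experiment that contains bounded outputs. This amounts to matching about $\log n$ moments.

\subsubsection*{Sources of the ingredients}
The symmetry of \eqref{eq:joint} is known in statistical physics as the Nishimori identity. That a posterior draw depends little on one observation when likelihood ratios are bounded was observed in work on differential privacy \cite{DNMR14,WFS15}, and the decoys are a form of randomized response. Lemma~\ref{le:subg} uses the entropy duality that underlies PAC-Bayesian bounds \cite{AC09} and transportation inequalities \cite{BG99}. Moment matching by polynomial duality is a standard tool for minimax \emph{lower} bounds \cite{LNS99}. Here it serves to construct an estimator.

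\subsection{Rounding the outputs}\label{sec:round}

By rescaling the outputs, we assume in Sections~\ref{sec:round} to \ref{sec:pbdd} that $\sigma_n=1$ under $\cE(\zeta)$, and that $\sigma=1$ under $\cV(\sigma)$.

Let $D=\{\pm2^j:j\ge0\}$. Given an output $y$, let $j\ge0$ be the smallest integer such that $|y|\le2^j$. Replace $y$ by $\sign(y)2^j$ with probability $|y|2^{-j}$, and by $0$ otherwise. This preserves the mean. Both of our channels begin with this step. We denote by $p$ the conditional distribution of a rounded output given $X$.

\emph{Under $\cE(\zeta)$}, put $b_{\pm1}=1$ and $b_u=\P(\zeta>|u|/2)$ for the other $u\in D$. Then $p(u)\le b_u$ for all $u\in D$. We delete from $D$ the points where $b_u=0$. With sums taken over $D$, we have
\begin{equation}\label{eq:b}
\sum_{u>0}b_u\le2,\qquad\sum_{0<u\le\sqrt n}u^2b_u\le7,\qquad\sum_{u>\sqrt n}u\,b_u\le\frac8{\sqrt n}.
\end{equation}
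Indeed, let $\phi(z)=z\min(z,\sqrt n)$, so that $\E\phi(\zeta)=1$. For $z\ge0$, consider the powers of two $u$ such that $2\le u<2z$.
\begin{itemize}
\item Their number is at most $z\one\{z>1\}\le\phi(z)$.
\item Those not exceeding $\sqrt n$ have a sum of squares at most $\frac43\min(2z,\sqrt n)^2\le\frac{16}3\phi(z)$.
\item The others have a sum at most $4z\one\{z>\sqrt n/2\}\le8\phi(z)/\sqrt n$.
\end{itemize}
Taking $z=\zeta$, integrating, and adding the term $u=1$ gives \eqref{eq:b}.

\emph{Under $\cV(1)$}, the rounded value of $y$ has second moment $|y|2^j$. This is at most $1$ if $j=0$ and at most $2y^2$ otherwise. Hence
\begin{equation}\label{eq:pv}
\sum_{u\in D}u^2p(u)\le3,\qquad\text{and}\qquad p(u)\le2/u^2\ \text{ for }|u|\ge2 .
\end{equation}
In this case we put $\lambda=\sqrt{\log(en)}$, and we define $b_u=1/(\lambda u^2)$ for $|u|\le\sqrt n$ and $b_u=1/u^2$ for $|u|>\sqrt n$. Again $\sum_{u>0}b_u\le2$. The number of points of $D$ in $[1,\sqrt n]$ is at most $\lambda^2$.

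\subsection{Proof of Theorem~\ref{th:main}}\label{sec:pmain}

\subsubsection*{The channel}
Given a rounded output $y$, emit the label $u\in D$ with probability $(b_u+\one\{y=u\})/8$. These probabilities add up to at most $5/8$. With the remaining probability, emit the label $0$. The label distribution is
\[
q(u)=\frac{b_u+p(u)}8,\qquad u\in D .
\]
Since $b_u=b_{-u}$ and $\sum|u|b_u<+\infty$, we have $\E[8U\,|\,P,X]=f_P(X)$.

Fix a prior with finite support and define
\[
Z=\E[\,8U\,|\,P,P',X\,].
\]
By the symmetry of \eqref{eq:joint}, $Z$ is a symmetric function of $P$ and $P'$. Moreover $\E[Z\,|\,P,X]=f_P(X)$. By Lemma~\ref{le:shared} and Proposition~\ref{prop:gen}, it remains to show that, given $(P,X)$, the vector $Z-f_P(X)$ is sub-Gaussian of level $200s$.

\subsubsection*{Conditioning on the replica}
By \eqref{eq:cavity}, the distribution of $U_i$ given $P$, $P'$, $X$ and the other labels is proportional to $qq'/\bar q$, where $q=q_{P,i}$ and $q'=q_{P',i}$. Let $p$ and $p'$ be the corresponding distributions of the rounded output.

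The numbers $q(0)$, $q'(0)$ and $\bar q(0)$ lie in $[c-1/8,c]$, where $c=1-\frac18\sum_{u\in D}b_u\ge1/2$. The normalizing constant is therefore at least $q(0)q'(0)/\bar q(0)\ge\frac38\cdot\frac34>\frac14$. Since $\bar q(u)\ge b_u/8$, we get, after averaging over the other labels,
\begin{equation}\label{eq:tilt}
\P(U_i=u\,|\,P,P',X)\le\frac{[b_u+p(u)][b_u+p'(u)]}{2b_u},\qquad u\in D .
\end{equation}

Split $8u=g(u)+h(u)$, with $g(u)=8u\one\{|u|\le\sqrt n\}$. We claim that
\begin{equation}\label{eq:VB}
\E[g(U_i)^2\,|\,P,P',X]\le V,\qquad\bigl|\E[h(U_i)\,|\,P,P',X]\bigr|\le B/\sqrt n,
\end{equation}
with $(V,B)=(1792,128)$ under $\cE(\zeta)$, and $(V,B)=(544\lambda,72)$ under $\cV(1)$. For the second inequality it is enough to bound the positive and negative parts of $h$ separately.

Under $\cE(\zeta)$, the right-hand side of \eqref{eq:tilt} is at most $2b_u$. Thus \eqref{eq:b} gives $V=64\cdot2\cdot14$ and $B=8\cdot2\cdot8$.

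Under $\cV(1)$, we expand the product in \eqref{eq:tilt} and use \eqref{eq:pv}:
\[
\sum_{|u|\le\sqrt n}u^2\Bigl[b_u+p(u)+p'(u)+\lambda u^2p(u)p'(u)\Bigr]\le2\lambda+3+3+9\lambda\le17\lambda .
\]
This gives $V=32\cdot17\lambda$. For $|u|>\sqrt n$, the right-hand side of \eqref{eq:tilt} is at most $9/(2u^2)$. As $\sum_{u>\sqrt n}1/u\le2/\sqrt n$, we get $B=72$.

\subsubsection*{Conclusion}
We work conditionally on $(P,X)$, so that the labels are independent. We have $Z-f_P(X)=\xi+\eta$, where $\xi$ and $\eta$ are the centred versions of the vectors $(\E[g(U_i)\,|\,P'])_i$ and $(\E[h(U_i)\,|\,P'])_i$.

By Lemma~\ref{le:subg} with $S=P'$, the vector $\xi$ is sub-Gaussian of level $\sqrt{2V}$. By \eqref{eq:VB}, the centred variable $\langle a,\eta\rangle$ ranges in an interval of length $2B\|a\|$. By Hoeffding's lemma, $\eta$ is sub-Gaussian of level $B$. By H\"older's inequality, $\xi+\eta$ is sub-Gaussian of level $\sqrt{2V}+B$. This is at most $188$ under $\cE(\zeta)$ and at most $105\sqrt\lambda$ under $\cV(1)$, hence less than $200s$ in both cases.\qed

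\subsection{Proof of Theorem~\ref{th:bdd}}\label{sec:pbdd}

\subsubsection*{A quadrature formula}

\begin{lemma}\label{le:quad}
Let $k\ge1$ be an integer and $0<\ell\le1/(7k^2)$. There are finitely many nodes $t_j\in[0,1]$ and real weights $\alpha_j$ such that
\[
F(\ell)+F(-\ell)=\sum_j\alpha_jF(t_j)
\]
for all polynomials $F$ of degree at most $k$, and
\[
\sum_j|\alpha_j|\le4,\qquad\sum_j|\alpha_j|\,t_j\le10k^2\ell^2 .
\]
\end{lemma}

\begin{proof}
Let $R$ be a polynomial of degree less than $k$, and write $\|R\|_I$ for its supremum norm on an interval $I$. The inequality of A.~Markov \cite[Section 5.1]{BE95} gives $\|R'\|_{[0,1]}\le2k^2\|R\|_{[0,1]}$. With $\tau=1/(4k^2)$, it follows that $\|R\|_{[0,1]}\le2\|R\|_{[\tau,1]}$. Iterating the inequality and using Taylor's formula at $0$, we obtain
\[
|R(\ell)-R(-\ell)|\le2\sinh(2k^2\ell)\,\|R\|_{[0,1]}\le10k^2\ell\,\|R\|_{[\tau,1]} .
\]
On this finite-dimensional space, the unit ball of the norm dual to $\|\cdot\|_{[\tau,1]}$ is the convex hull of the evaluations at points of $[\tau,1]$ and of their opposites. So there are finitely many $t_j\in[\tau,1]$ and reals $c_j$, indexed by $j\ge1$, such that $\sum|c_j|\le10k^2\ell$ and $R(\ell)-R(-\ell)=\sum c_jR(t_j)$ for all $R$.

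Write $F(t)=F(0)+tR(t)$. Then
\[
F(\ell)+F(-\ell)=2F(0)+\sum_{j\ge1}\frac{\ell c_j}{t_j}\bigl[F(t_j)-F(0)\bigr].
\]
Put $\alpha_j=\ell c_j/t_j$ for $j\ge1$, and add the node $t_0=0$ with weight $\alpha_0=2-\sum_{j\ge1}\alpha_j$. Both bounds follow, since $\sum_{j\ge1}|\alpha_j|\le40k^4\ell^2\le1$.
\end{proof}

\subsubsection*{A real experiment and an ideal one}
Let $k=\lceil\log_2(8n)\rceil$, so that $L=110k\ge330$. Call a distribution $p$ on $D\cup\{0\}$ \emph{admissible} if $p(u)\le b_u$ for all $u\in D$. Admissible distributions form a convex set, which contains the distributions of the rounded outputs. Partition $D$ into
\[
D_1=\{|u|\le L/4\},\qquad D_2=\{L/4<|u|\le\sqrt n\},\qquad D_3=D\setminus(D_1\cup D_2),
\]
and put $\theta_l=\sum_{u\in D_l}u\,p(u)$. For admissible $p$, \eqref{eq:b} gives $|\theta_1|\le15$ and $|\theta_3|\le8/\sqrt n$. For $u\in D_2$, define
\[
z_u=\frac{p(u)}{2b_u},\qquad w_u=\frac{u^2b_u}{400},\qquad\ell_u=\frac{400}{L|u|}.
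\]
We have $\sum w_u\le0.035$ and $\ell_u\le1600/L^2\le1/(7k^2)$. For admissible $p$, we also have $0\le z_u\le1/2$. Let $(t_{u,j},\alpha_{u,j})_j$ be given by Lemma~\ref{le:quad} for $\ell=\ell_u$. We define two label distributions, both affine in $p$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c}
\text{label}&\text{real: }q_p&\text{ideal: }\tilde q_p\\\hline
(\mathrm{small},\pm)&\frac18(1\pm4\theta_1/L)&\frac18(1\pm4\theta_1/L)\\
(\mathrm{large},\pm)&\frac18&\frac18(1\pm4\theta_3/L)\\
(u,\pm),\ u\in D_2&\text{not used}&w_u(1\pm\ell_uz_u)\\
(u,j),\ \alpha_{u,j}>0&w_u\alpha_{u,j}(1+t_{u,j}z_u)&\text{not used}\\
(u,j),\ \alpha_{u,j}<0&\text{not used}&w_u|\alpha_{u,j}|(1+t_{u,j}z_u)\\
\mathrm{blank}&\text{remaining mass}&\text{remaining mass}
\end{array}
\]
The quadrature formula for $F(t)=1+tz_u$ shows that the blank label has the same mass in both columns. For admissible $p$, this mass is at least $\frac12-6\sum w_u>0$, and all the labels in use have positive mass.

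\emph{The real labels come from a channel.} Since $q_p$ is affine in $p$, it is enough to check that $q_{\delta_y}$ is a probability distribution for each rounded value $y$. Only the nonnegativity of the blank mass is not immediate. The term $z_u$ vanishes unless $u=y\in D_2$, so the labels $(u,j)$ have total mass at most
\[
4\sum_uw_u+\max_{y\in D_2}\frac{w_y}{2b_y}\,10k^2\ell_y^2\le0.14+\frac{2000k^2}{L^2}<\frac12 ,
\]
as required.

\emph{The ideal labels contain bounded outputs.} Map $(\mathrm{small},\pm)$ and $(\mathrm{large},\pm)$ to $\pm L$, and $(u,\pm)$ to $\pm L\sign(u)$. Map every other label to $L$ times an independent fair sign. The resulting variable takes the values $\pm L$, and its mean is
\begin{equation}\label{eq:coin}
\theta_1+\theta_3+\sum_{u\in D_2}2Lw_u\ell_uz_u\sign(u)=\sum_{u\in D}u\,p(u).
\end{equation}

\subsubsection*{The two experiments give almost the same pairs}
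For admissible $p,p',\bar p$, let $\Gamma$ be the sum of $q_pq_{p'}/q_{\bar p}$ over the real labels. Let $\tilde\Gamma$ be the same sum for $\tilde q$ over the ideal labels. We show that
\begin{equation}\label{eq:Gamma}
\tilde\Gamma\ge(1-0.16/n)\,\Gamma .
\end{equation}

The small labels and the blank label contribute equally to both sums.

The large labels contribute $1/4$ to $\Gamma$. Let $\beta,\beta',\bar\beta$ be the values of $4\theta_3/L$ for $p,p',\bar p$. Their absolute values are at most $1/(10\sqrt n)$. The contribution of the large labels to $\tilde\Gamma$ is
\[
\frac14\Bigl(1+\frac{(\beta-\bar\beta)(\beta'-\bar\beta)}{1-\bar\beta^2}\Bigr)\ge\frac14-\frac{0.011}n .
\]

Now fix $u\in D_2$, and let $z,z',\bar z\in[0,1/2]$ be the three values of $z_u$. Put
\[
\gamma(t)=\frac{(1+tz)(1+tz')}{1+t\bar z}=1+t(z+z'-\bar z)+\frac{t^2(z-\bar z)(z'-\bar z)}{1+t\bar z}.
\]
The labels attached to $u$ contribute to $\Gamma-\tilde\Gamma$ the amount
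\[
w_u\Bigl[\sum_j\alpha_{u,j}\gamma(t_{u,j})-\gamma(\ell_u)-\gamma(-\ell_u)\Bigr].
\]
Expanding $1/(1+t\bar z)$ up to order $k-2$ shows that, on $[-1,1]$, the function $\gamma$ is within $2^{-k}$ of a polynomial of degree at most $k$. By Lemma~\ref{le:quad}, the bracket is at most $6\cdot2^{-k}$.

Altogether, $\Gamma-\tilde\Gamma\le0.011/n+0.035\cdot6/(8n)\le0.04/n$. Since $\Gamma\ge1/4$, this proves \eqref{eq:Gamma}.

\subsubsection*{Conclusion}
Fix a prior with finite support. For $0\le i\le n$, consider \eqref{eq:joint} with ideal labels in the first $i$ coordinates and real labels in the others. Let $\Pi_i$ be the resulting distribution of $(P,P',X)$.

To compare $\Pi_{i-1}$ and $\Pi_i$, sum \eqref{eq:cavity} over $u_i$ first. The weights $a_R$ are the same in both cases. As the label distributions are affine in $p$, the mixture $\bar q$ equals $q_{\bar p}$ in one case and $\tilde q_{\bar p}$ in the other, for the same admissible $\bar p$. The two sums over $u_i$ are thus $\Gamma$ and $\tilde\Gamma$, multiplied by a common factor. By \eqref{eq:Gamma}, $\Pi_i\ge(1-0.16/n)\Pi_{i-1}$ as measures. Hence $\Pi_n\ge0.84\,\Pi_0$.

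In the fully ideal experiment, map the labels to a vector $Z\in\{-L,L\}^n$ as above. By \eqref{eq:coin}, given $P$, the pair $(X,Z)$ fits $(\mu_P,f_P)$ and satisfies $\cB(L)$. Since $Z$ is generated from the labels alone, the symmetry between $P$ and $P'$ is preserved. By Lemma~\ref{le:shared}, the event in \eqref{eq:pair} has probability at most $2\eps$ under $\Pi_n$. Its probability under $\Pi_0$ is then at most $2\eps/0.84\le3\eps$. Proposition~\ref{prop:gen}, applied to the real channel, ends the proof.\qed

\subsection{Proofs of Corollaries~\ref{cor:convex} and \ref{cor:ex}}\label{sec:pcor}

Let $C$ be a convex Borel set with $\P(W\in C)\ge1-\eps\ge3/4$. It is not contained in a half-space whose boundary passes through $0$, so $0$ is an interior point of $C$. Let $A$ be the polar set of $C$ and $N(x)=\sup_{a\in A}\langle a,x\rangle$. Then $\{N<1\}\subset C\subset\{N\le1\}$.

For $a\in A$ we have $\P(\langle a,W\rangle>1)\le\eps$. Hence $\|a\|\le1/z_\eps$, where $z_\eps$ is the standard Gaussian quantile of order $1-\eps$. For $\eps\le1/4$, we have $z_\eps\ge1/2$, and the ratio $\sqrt{\log(2/\eps)}/z_\eps$ is bounded. The variable $N(W)$ has a median at most $1$. By the Gaussian Poincar\'e inequality, its standard deviation is at most $1/z_\eps$, so that $\E N(W)\le3$.

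If $\xi$ is sub-Gaussian of level $200s$, Theorem~\ref{th:tal} now gives $N(\xi)<\kappa s$ with probability at least $1-\eps$, for a numerical constant $\kappa$. On this event, $\xi/(\kappa s)\in C$. Taking $C=C_f$ shows that $r$ is $\eps$-attainable under $\cS(200s)$, which proves Corollary~\ref{cor:convex}.

For the first part of Corollary~\ref{cor:ex}, the heavy-tailed condition confines $f$, and hence $\theta^*$, to a bounded set. We may pass to the quotient by the kernel of $N$. Under $\cS(200s)$, the error of $\XX^+Y$ is $N(\XX^+\xi)$. This is a supremum of linear forms in $\xi$, which Theorem~\ref{th:tal} bounds. We then apply the first statement of Theorem~\ref{th:main} with $\eps/2$.

For the second part, a least squares estimator $\tilde f$ on $\cF$ satisfies $\|\tilde f-f\|^2\le2\langle\xi,\tilde f-f\rangle$. Hence $\|\tilde f-f\|\le2\sup_{a\in A_f}\langle a,\xi\rangle$. We apply Theorem~\ref{th:tal} and the second statement of Theorem~\ref{th:main} with $(\eps/3)^2$.\qed

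\appendix

\section{The noise level and the factor $2$ cannot be improved}

In both appendices the design is fixed, with $X_i=i$.

\begin{thm}\label{th:level}
For every $\zeta$ and every $n$, there are a model and a target for which the radius $0$ is $0.05$-attainable under $\cS(\sigma_n/10)$, but is not $1/3$-attainable under $\cE(\zeta)$.
\end{thm}

\begin{proof}
The model consists of the two constant functions $\pm h$, with $h=\sigma_n/(4\sqrt n)$, and the target is the sign. Under $\cS(v)$, the sign of $\sum Y_i$ is wrong with probability at most $\exp[-nh^2/(2v^2)]$. This is less than $0.05$ for $v=\sigma_n/10$.

Let $g(z)=\frac14\min\{1,z/(\sigma_n\sqrt n)\}$. Take $Y_i=\zeta_iS_i$, where the pairs $(\zeta_i,S_i)$ are independent, $\zeta_i$ is distributed as $\zeta$, and $S_i$ is a sign with conditional mean $\pm g(\zeta_i)$. Condition $\cE(\zeta)$ holds. By \eqref{eq:level}, $\E Y_i=\pm h$ and $\E g(\zeta)^2\le1/(16n)$. The Kullback--Leibler divergence between the two distributions of the sample is at most
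\[
n\,\E\Bigl[g(\zeta)\log\frac{1+g(\zeta)}{1-g(\zeta)}\Bigr]\le\frac{8n}3\,\E g(\zeta)^2\le\frac16 .
\]
By Pinsker's inequality, every test has an error probability at least $(1-12^{-1/2})/2>1/3$ under one of them.
\end{proof}

\begin{thm}\label{th:two}
For each $n$ there are a finite model, a target in a finite metric space, and an envelope with $\E\zeta^2=1$, with the following two properties.
\begin{itemize}
\item Under $\cS(n^{1/8})$, and hence under $\cB(L)$ for every $L\le n^{1/8}$, the radius $1$ is $\eps_n$-attainable, where $\eps_n\to0$.
\item Under $\cE(\zeta)$, for every estimator there is an instance on which the error is at least $2$ with probability at least $1-4n^{-1/12}$.
\end{itemize}
\end{thm}

\begin{proof}
The model is $\{n^{-1/4}\tau:\tau\in\{-1,1\}^n\}$. The space $\cT$ is the union of two disjoint copies of $\{-1,1\}^n$, and the target is $\tau$ in the first copy. A point $\tau$ of the first copy and a point $\beta$ of the second are at distance $1$ when $\langle\tau,\beta\rangle\ge n^{7/12}/2$. All other pairs of distinct points are at distance $2$. This defines a metric.

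Under $\cS(n^{1/8})$, put $K=n^{1/6}$. By a union bound, $\max|Y_i|\le K$ with probability tending to $1$, uniformly over the data distributions. On this event, draw independent signs $\beta_i$ with means $Y_i/K$, and output $\beta$ in the second copy. The variable $\langle\tau,Y\rangle/K$ has mean $n^{7/12}$ and variance at most $n$. Given $Y$, the variance of $\langle\tau,\beta\rangle$ is at most $n$. Chebyshev's inequality gives the first claim.

For the second claim, let $\zeta$ equal $n^{1/4}$ with probability $n^{-1/2}$, and $0$ otherwise. Let $Y_i=\tau_i\zeta_i$, with independent copies $\zeta_i$ of $\zeta$ and with $\tau$ uniform. Given the data, the signs $\tau_i$ such that $Y_i=0$ are independent and fair. The expected number of nonzero outputs is $\sqrt n$. Thus any sign vector $\beta$ computed from the data satisfies $\E|\langle\tau,\beta\rangle|\le2\sqrt n$. An error smaller than $2$ requires $\langle\tau,\beta\rangle\ge n^{7/12}/2$, whichever copy $\beta$ lies in. Markov's inequality concludes.
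\end{proof}

In particular, the light-tailed data cannot be simulated from the heavy-tailed data, even approximately in total variation. No transfer theorem can therefore hold for arbitrary loss functions.

\section{Two natural variants of the conditions fail}\label{app:B}

\emph{The benchmark cannot be one exactly known Gaussian noise.} Consider deciding between $f=0$ and $f\in\{-1,1\}^n$. With independent $\mathcal N(0,v^2)$ errors and a known $v\le n^{1/8}$, the mean of $\sum Y_i^2$ differs by $n$ between the two cases, and its standard deviation is $O(n^{3/4})$. The error probability therefore tends to $0$. With outputs in $\{-1,1\}$ and the uniform prior on the alternative, the sample is uniform in both cases. So one of the two error probabilities is at least $1/2$.

\emph{The moment condition cannot bear on the noise alone.} Consider deciding between $f=0$ and $f\in\{\pm\sqrt n\,e_i:1\le i\le n\}$, where $(e_i)$ is the canonical basis. Under $\cS(n^{1/8})$, comparing $\max|Y_i|$ with $\sqrt n/2$ succeeds with probability tending to $1$. Now let there be no noise under the alternative. Under $f=0$, let the errors equal $\pm\sqrt n$ with probability $1/(2n)$ each, and $0$ otherwise, so that they have variance $1$. With probability at least $1/e$, the sample then has exactly one nonzero entry, and it coincides with a sample from the alternative. Every test thus has an error probability at least $1/(1+e)$ on one of these instances.

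\end{document}
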